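# Multi-Objective Stochastic Optimization with Myopic Matching: The Dimension-Free Rate of the Debt Policy under Linear Carry-Over

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** The debt policy of Lyu, Cheung, Teo and Wang (2024) balances $K$ key performance indicators (KPIs). After $M$ sampled days it is within $O(M^{-1/2})$ of the best compromise, provided that a dynamic program is solved exactly on each day. Their ride-sourcing implementation matches myopically instead. We ask how much of the guarantee survives.

**Methodology/Results:** We consider the Euclidean penalty. We assume that the mean effect of a matching on later KPIs is a linear function of its immediate KPIs, with norm at most $\rho\in(0,1)$. For the utopia target, and for two-sided targets, the myopic debt policy ends within
$$\frac{\mathrm{OPT}}{\sqrt{1-\rho^2}}+O\big(M^{-\arccos(\rho)/\pi}\big)$$
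of the target, where OPT is the least attainable distance. For outcomes of bounded diameter, the constant does not depend on $K$. For two-sided targets and $K\ge 3M$, neither the factor nor the exponent can be improved by a deterministic rule that sees only daily totals and randomizes over the weights it has tried. For the debt policy itself, the exponent is attained in a two-period market with one driver and $O(\log^5M)$ KPIs. A variant that records immediate and later KPIs separately recovers the rate $M^{-1/2}$, with the same factor.

**Managerial Implications:** Under these assumptions, ignoring carry-over has a second-order effect on the quality of the compromise and a first-order effect on the worst-case learning exponent. Keeping two ledgers removes the latter effect.

*Key words:* Multi-objective Optimization; Compromise Solution; Myopic Matching; Lower Bounds

## 1. Introduction

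A ride-sourcing platform cares about revenue, service quality, pick-up distance and the number of rides, and it may also track them by district or by driver group. Lyu et al. (2024) balance such objectives by weighting each one by its *debt*, the average shortfall from its target over past sampled days. A weight vector drawn at random from the first $M$ days then gives a policy within $O(M^{-1/2})$ of the best compromise. For the Euclidean penalty, this bound depends on the number of objectives only through the size of the outcomes.

In a multi-period market, the guarantee requires an optimal solution of a stochastic dynamic program for every weight vector. This is out of reach at city scale, so the numerical study of Lyu et al. optimizes the current batch, or looks one batch ahead. The difference is visible in their Table 1, where the rule that minimizes pick-up distance completes more rides than the rule that maximizes the number of rides.

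How far can the guarantee be extended to myopic matching? Treating the myopic step as an inexact solver leaves an additive error proportional to the carry-over, however many days are sampled. We obtain a sharp answer in the first-order model where the carry-over is linear and has relative size $\rho<1$. Our contributions are as follows.

1. For the utopia target and for two-sided targets, the myopic debt policy converges at rate $M^{-\gamma}$, where $\gamma=\arccos(\rho)/\pi$. Its limit is within a factor $1/\sqrt{1-\rho^2}$ of the best distance (Theorem 1). For general one-sided targets, the shortfall can persist even when the target is attainable (Example 1).
2. With two-sided targets and at least $3M$ objectives, both numbers are optimal among deterministic rules that observe only daily KPI totals and randomize over weights they have tried (Theorem 2). The debt policy attains them without knowing $\rho$.
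3. A rule that also observes the immediate KPIs, and may use signed weights, reaches the same limit at rate $M^{-1/2}$ (Theorem 3).
4. For every $\rho\in(0,1)$, the rate $M^{-\gamma}$ occurs in two-period ride-matching markets with polylogarithmically many objectives (Theorem 4). So the bound of Lyu et al. does not extend to myopic matching, however small the carry-over.

Section 2 reviews related work. Section 3 gives the model and the guarantee. Section 4 considers other tuning rules, Section 5 treats ride-matching markets, and Section 6 concludes. Proofs are in Appendix A.

## 2. Literature Review

Debt policies descend from the approachability theorem of Blackwell (1956). Agrawal and Devanur (2015), Zhong et al. (2018) and Lyu et al. (2024) developed them for stochastic allocation with an exact weighted-sum solver. Analyses of inexact solvers, such as those of Jaggi (2013) and Freund and Grigas (2016), either require the solver's error to vanish or retain it in the bound. In queueing networks, Bramson et al. (2021) showed that max-weight scheduling, which ignores downstream effects, can be unstable.

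The closest mathematical work concerns variational inequalities. With a single scenario and two-sided targets, our process is the generalized fictitious play of Hammond (1984), applied to a strongly monotone affine map. Hough (2025) proved Hammond's conjecture that this method converges. Gidel et al. (2017) obtained rates for saddle-point problems under conditions on the geometry of the feasible set. Daskalakis and Pan (2014) showed that fictitious play can be very slow in zero-sum games, where strong monotonicity is absent. We are not aware of an earlier sharp rate that is free of both dimension and geometry. Our upper bound also allows sampled scenarios and truncated debts, and Theorem 2 applies beyond fictitious play.

We borrow several tools. The upper bound uses a multiplier in the sense of Zames and Falb (1968), a technique applied to optimization algorithms by Lessard et al. (2016). The lower bounds use the resisting oracle of Nemirovski and Yudin (1983) and random sampling of frequencies, as in Rahimi and Recht (2007). The two-ledger rule combines the contraction argument of Lions and Stampacchia (1967) with approximate projections in the manner of Lan and Zhou (2016). The gap between the policy's limit and the optimum resembles the gap between stable and optimal points in Perdomo et al. (2020).

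## 3. Models and Analysis: Myopic Matching

### 3.1. Problem Description

On each day an independent scenario $\omega\sim\Psi$ is observed. It determines a finite set of feasible plans, each identified with its vector $g\in\mathbb R^K$ of *immediate* KPIs. Given weights $z$, the myopic rule selects a plan that maximizes $z^\top g$, with ties broken by a fixed measurable rule. The *daily* KPI vector is $f=g+c$, where the *carry-over* $c$ is earned later in the day. Norms are Euclidean for vectors and spectral for matrices.

**Assumption 1 (Linear carry-over).** *Conditional on the previous days, the scenario and the selected plan, the mean of $c$ is $b(\omega)+Bg$, where $B$ is a fixed matrix with $\|B\|\le\rho<1$.*

The decision maker need not know $b$ or $B$. We write
$$A=I+B,\qquad b=\mathbf E[b(\omega)],\qquad \theta=\arcsin\rho,\qquad \gamma=\frac{\arccos\rho}{\pi}=\frac12-\frac\theta\pi .$$
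Let $\mathcal G$ be the closure of the set of mean immediate vectors of randomized decision rules. It is convex, and $\Pi$ denotes the projection onto it. For a target $U$, the least attainable distance is
$$\mathrm{OPT}=\min_{g\in\mathcal G}\|U-b-Ag\|.$$

Let $\bar f_m$ be the average daily KPI vector over the first $m$ days. On day $m+1$, the Euclidean debt policy of Lyu et al. uses the weights $(U-\bar f_m)^+$, and on day 1 it uses equal weights. We run this policy with the myopic rule. After $M$ days, one of the $M$ weight vectors is drawn uniformly and used on a new day. The expected KPI vector is then $\tau_M=\mathbf E[\bar f_M]$, and the penalty is $\|(U-\tau_M)^+\|$.

We consider two kinds of targets.

- **(U) The utopia target.** Here $U_k=\max_{g\in\mathcal G}(b+Ag)_k$ for every $k$.
- **(T) Two-sided targets.** Here each KPI is listed together with its complement (a constant minus the KPI), with the complementary target. The two debts are opposite, so their positive parts act as one signed weight. We therefore omit the complements. The policy uses the signed weights $U-\bar f_m$, starting from zero, and $U$ is arbitrary.

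In both settings the penalty equals $\|U-\tau_M\|$. The next example shows that some restriction on the target is needed.

**Example 1.** Let $K=3$ and $B=\frac{\rho}{\sqrt2}(e_3-e_1)e_2^\top$. There is one scenario, with two plans $g$ and $g+d$, where $d=(\rho/2,1,-\rho/2)$. The target is the daily KPI vector of the first plan, which the weights $e_3$ select.

Equal weights select the second plan. The debt is then $-Ad=(\lambda\rho,-1,-\lambda\rho)$, where $\lambda=1/\sqrt2-1/2>1/5$. Its positive part selects the second plan again. The penalty thus exceeds $\rho/5$ forever. ■

Throughout, $\Delta$ bounds the diameter of the set of possible values of $g$. It also bounds the diameter of the set of possible values of $f$, with $U$ added to this set in setting (U). For nonnegative KPIs, the constant $\Delta^T=(\sum_k\max f_k^2)^{1/2}$ of Lyu et al. is such a bound.

### 3.2. Policy Guarantee

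We first identify the limit. It is the point whose debt, used as a weight vector, makes that same point myopically optimal.

**Proposition 1.** *Under Assumption 1, there is a unique $g^\circ\in\mathcal G$ such that $\tau^\circ=b+Ag^\circ$ and $w^\circ=U-\tau^\circ$ satisfy*
$$(g-g^\circ)^\top w^\circ\le0\qquad\text{for all }g\in\mathcal G. \tag{1}$$
*Moreover, $\|w^\circ\|\le \mathrm{OPT}/\sqrt{1-\rho^2}$.*

**Theorem 1.** *Let $0<\rho<1$, and suppose that Assumption 1 holds in setting (U) or (T). There is a constant $C$, depending only on $\rho$, such that for all $M\ge1$ the myopic debt policy satisfies*
$$\big(\mathbf E\|\bar f_M-\tau^\circ\|^2\big)^{1/2}\le C\Delta M^{-\gamma}. \tag{2}$$
*Consequently,*
$$\|U-\tau_M\|\le\frac{\mathrm{OPT}}{\sqrt{1-\rho^2}}+C\Delta M^{-\gamma}. \tag{3}$$

For $\rho=0.1$, the factor is about $1.005$ and the exponent is about $0.468$. For $\rho=1/2$, they are about $1.155$ and exactly $1/3$. An attainable two-sided target is reached in the limit for every $\rho<1$.

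Any matrix with positive definite symmetric part has a positive multiple at distance less than one from $I$. Such scaling does not change the iterates of fictitious play. Hence (2) also gives a polynomial rate for Hammond's method on every strongly monotone affine variational inequality over a polytope.

## 4. Other Rules for Tuning the Weights

### 4.1. Rules with One Ledger

A *one-ledger rule* knows $K$, $M$, $U$ and $\rho$. On day $m$ it chooses any $z_m\in\mathbb R^K$ as a deterministic function of the daily totals $f_1,\dots,f_{m-1}$. After day $M$ it outputs a probability distribution on $z_1,\dots,z_M$, whose expected KPI vector we again denote by $\tau_M$. It sees neither the list of plans nor their immediate KPIs. The class includes the debt policies for all $\ell_p$ penalties, multiplicative updates and cutting-plane methods.

**Theorem 2.** *Let $0<\rho<1$, $M\ge1$ and $K\ge3M$. For every one-ledger rule there are two deterministic instances in setting (T), satisfying Assumption 1 and breaking ties by a fixed priority order, with the following properties.*

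*(a) In the first, $\Delta\le2$ and a single weight vector attains the target exactly, but*
$$\|U-\tau_M\|\ge\sqrt{(1-\rho^2)\,\theta/\pi}\;M^{-\gamma}.$$

*(b) In the second, $\Delta\le\tan\theta$ and $\mathrm{OPT}=\sqrt{1-\rho^2}$, but $\|U-\tau_M\|=1$.*

The plans in part (a) form a sequence. The immediate vector of each plan is orthogonal to the daily vectors of all earlier plans, so past totals cannot distinguish it from the plan that meets the target. Without carry-over, the daily vectors would be mutually orthogonal and their average would have norm $M^{-1/2}$. With carry-over, vectors $n$ places apart can have correlation of order $n^{-2\gamma}$, and averaging is less effective.

### 4.2. A Rule with Two Ledgers

The loss in the exponent can be avoided if the carry-over is recorded separately and its estimate is revised only occasionally.

**Two-ledger policy.** Set $\lambda=(1+\rho)/2$.

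1. Epoch 0 is one day with arbitrary weights. Let $\hat c_0$ be its carry-over.
2. Epoch $i\ge1$ lasts $\lceil\lambda^{-2i}\rceil$ days. Its first day uses arbitrary weights. Each later day uses the signed weights $U-\hat c_{i-1}-\bar g$, where $\bar g$ is the average immediate vector so far in the epoch.
3. At the end of epoch $i$, let $\hat c_i$ be its average carry-over.
4. After $M$ days, draw a weight vector uniformly from the last completed epoch.

**Theorem 3.** *Under Assumption 1, for every target $U$ and every $M\ge1$, the expected KPI vector of the two-ledger policy is within $C\Delta/\sqrt M$ of $\tau^\circ$, where $C$ depends only on $\rho$.*

## 5. Application: Ride-Sourcing Markets

Theorem 2 uses many objectives and many ties, and it measures outcomes by their diameter. For the debt policy itself, we can use far fewer objectives, remove the ties after the first day, and bound the original constant $\Delta^T$.

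Consider a market with two periods and one driver. In period 1 the driver serves at most one of several passengers. In period 2 one request appears at each location that the driver may have reached. Every ride has a nonnegative KPI vector, and all days are identical. The KPIs are constructed for the example; they are not the four metrics in the case study of Lyu et al.

**Theorem 4.** *Let $0<\rho<1$. There are constants $c_0,C>0$, depending only on $\rho$, such that for every $M\ge3$ two markets of this form exist with the following properties. Both satisfy Assumption 1, $K\le C\log^5M$ and $\Delta^T\le10$. In both, the myopic debt policy has a unique choice on days $2,\dots,M$.*

*(a) The first has an attainable two-sided target, and $\|(U-\tau_M)^+\|\ge c_0M^{-\gamma}$.*

*(b) The second has the utopia target, its compromise point is $\tau^\circ$, and $\|\tau_M-\tau^\circ\|\ge c_0M^{-\gamma}$.*

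If the two-period program is solved exactly, Theorem 3 of Lyu et al. bounds the penalty in (a) by $\sqrt{8(\Delta^T)^2/M}\le\sqrt{800/M}$. Myopic matching therefore loses a factor of order $M^{\theta/\pi}$. Part (b) shows that (2) is also sharp at the utopia target.

## 6. Conclusion

Under linear carry-over of size $\rho$, and for utopia or two-sided targets, the dimension-free convergence exponent of the myopic debt policy is exactly $\arccos(\rho)/\pi$. For two-sided targets, no one-ledger rule has a better dimension-free exponent, while a second ledger restores the exponent $1/2$.

Our lower bounds need the number of objectives to grow with $M$, and we do not determine the rate for fixed $K$. Theorem 2 does not cover rules that explore with random weights. Finally, Assumption 1 is a stylized model of carry-over, and we have not tested it on platform data.

## Appendix A. Proofs of Main Results

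Theorem 1 follows from Proposition 1 and Lemmas 1 and 2. Theorem 3 reuses Lemma 1. Both lower bounds rest on Lemma 3.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $\rho$. The imaginary unit is $\mathrm i$. Expanding $\|Av-v\|^2\le\rho^2\|v\|^2$ gives, for every $v\in\mathbb C^K$,
$$2\operatorname{Re}v^*Av\ge\|Av\|^2+(1-\rho^2)\|v\|^2. \tag{4}$$
Since $|v^*Av-\|v\|^2|\le\rho\|v\|^2$, we also have
$$|\arg v^*Av|\le\theta\qquad(v\ne0). \tag{5}$$

### A.1. Proof of Proposition 1

Condition (1) is equivalent to $g^\circ=\Pi(g^\circ+w^\circ)=\Pi(U-b-Bg^\circ)$. The map $g\mapsto\Pi(U-b-Bg)$ is a contraction, so $g^\circ$ exists and is unique.

Take $g\in\mathcal G$, and put $d=g-g^\circ$ and $t=1-\rho^2$. By (4),
$$\|Ad-td\|^2\le\|Ad\|^2-t\big(\|Ad\|^2+t\|d\|^2\big)+t^2\|d\|^2=\rho^2\|Ad\|^2.$$
By (1), $(Ad)^\top w^\circ\le(Ad-td)^\top w^\circ\le\rho\|Ad\|\|w^\circ\|$. Hence
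$$\|U-b-Ag\|^2=\|w^\circ-Ad\|^2\ge\|w^\circ\|^2-2\rho\|w^\circ\|\|Ad\|+\|Ad\|^2\ge(1-\rho^2)\|w^\circ\|^2.\quad■$$

### A.2. Proof of Theorem 1

The proof has three steps. We derive an inequality for each window length, bound the effect of truncating the debts, and then combine the windows with a fractional kernel.

Let $y_j=\sum_{l<j}(U-f_l)$ be the cumulative debt before day $j$. Let $u_j=(-y_j)^+$ in setting (U), and $u_j=0$ in setting (T). The plan on day $j$ maximizes $z_j^\top g$ for $z_j=y_j+u_j$. This includes day 1, since $z_1=0$. For $1\le j\le M$, define
$$x_j=f_j-\tau^\circ,\qquad d_j=A^{-1}x_j,\qquad \zeta_j=u_{j+1}-u_j.$$
Then $\|x_j\|\le\Delta$, $\|\zeta_j\|\le\Delta$ and $\|d_j\|\le\Delta/(1-\rho)$.

**Step 1: Window inequalities.**

**Lemma 1.** *For every $n\ge1$, and also when $\rho=0$,*
$$\sum_{\substack{1\le l<j\le M\\ j-l\le n}}\mathbf E\big[d_j^\top(x_l-\zeta_l)\big]\le0 .$$

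*Proof.* Let $h(z)=\max_{g\in\mathcal G}z^\top(g-g^\circ)\ge0$ and $H_j=\mathbf E\,h(z_j)$. Note that $H_1=0$.

Let $\bar d_j$ be the mean of $d_j$ given the previous days. By Assumption 1, $g^\circ+\bar d_j$ is the conditional mean of the selected plan. It lies in $\mathcal G$ and maximizes $z_j^\top g$ there. Thus $\bar d_j^\top z_j=h(z_j)$ and $\bar d_j^\top z_i\le h(z_i)$. By (1), $\bar d_j^\top w^\circ\le0$.

For $i\le j$ we have
$$z_j=z_i+(j-i)w^\circ-\sum_{l=i}^{j-1}(x_l-\zeta_l).$$
The last sum is known before day $j$. Multiplying by $\bar d_j$ and taking expectations gives
$$\sum_{l=i}^{j-1}\mathbf E\big[d_j^\top(x_l-\zeta_l)\big]\le H_i-H_j.$$
Set $i=\max(j-n,1)$ and sum over $j$. The right side becomes $\sum_{j\le M-n}H_j-\sum_{j\le M}H_j\le0$. ■

**Step 2: The effect of truncation.**

Put $\delta=1/M$ and $r=1-\delta$. For $|t|\le\pi$, write $1-re^{\mathrm it}=se^{\mathrm i\psi}$ with $|\psi|<\pi/2$. Then
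$$s\ge s\cos\psi\ge\delta,\qquad s\ge\tfrac12|1-e^{\mathrm it}|\ge|t|/\pi .$$
For a sequence $v_1,\dots,v_M$, define
$$\hat v(t)=\sum_jv_je^{\mathrm ijt},\qquad I_\sigma(v)=\frac1{2\pi}\,\mathbf E\int_{-\pi}^{\pi}s^{-\sigma}\|\hat v(t)\|^2dt .$$

**Lemma 2.** *For $0<\sigma<1$, we have $I_\sigma(\zeta)\le C_\sigma M\Delta^2$, where $C_\sigma$ depends only on $\sigma$.*

*Proof.* In setting (T), $\zeta=0$. In setting (U), every coordinate of $y_j$ is a submartingale, by the definition of the utopia target. Extend $y_j$ and $u_j$ as constants for $j\le1$ and for $j\ge M+1$.

For a level $\ell\ge0$, define
$$\Phi(a)=\begin{cases}\ell^2+a^4/\ell^2,&0\le a<\ell,\\ 2a^2+(a-\ell)^2,&a\ge\ell.\end{cases}$$
This function is nondecreasing, its derivative is 12-Lipschitz, and $\Phi'(0)=0$. It satisfies $\Phi(\ell)=2\ell^2$. It also satisfies $\Phi(a)\ge2a^2+(a-\ell)^2$ for all $a\ge0$, because $\Phi(a)-2a^2=(\ell^2-a^2)^2/\ell^2$ when $a<\ell$.

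It follows that $y\mapsto\Phi((-y)^+)$ is nonincreasing with a 12-Lipschitz derivative. In one step of a submartingale, its mean therefore grows by at most six times the mean squared increment. Apply this to each coordinate from time $j$ to time $j+n$, taking $\ell$ to be that coordinate of $u_j$. We obtain
$$\mathbf E\|u_{j+n}-u_j\|^2\le2\,\mathbf E\big(\|u_j\|^2-\|u_{j+n}\|^2\big)+6\sum_{l=j}^{j+n-1}\mathbf E\|y_{l+1}-y_l\|^2.$$

Sum over $j\in\mathbb Z$. The first terms on the right add up to $-2n\,\mathbf E\|u_{M+1}\|^2\le0$. By Parseval's identity,
$$\frac1{2\pi}\,\mathbf E\int_{-\pi}^{\pi}\|\hat\zeta\|^2\,\frac{\sin^2(nt/2)}{\sin^2(t/2)}\,dt\le6nM\Delta^2.$$
On the set $\pi/(2n)<|t|\le\pi/n$, the fraction is at least $4n^2/\pi^2$, and $s\ge1/(2n)$. This set contributes at most $15(2n)^\sigma M\Delta^2/n$ to $I_\sigma(\zeta)$. Summing over $n=1,2,4,\dots$ proves the lemma. ■

**Step 3: A fractional kernel.**

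Let $\alpha=2\gamma\in(0,1)$, so that $\theta+\alpha\pi/2=\pi/2$. For $0<\sigma\le\alpha$, expand
$$(1-re^{\mathrm it})^{-\sigma}=\sum_{n\ge0}\kappa_ne^{\mathrm int}.$$
Here $\kappa_0=1$ and $\kappa_{n+1}=\kappa_n\,r(n+\sigma)/(n+1)$, so $\kappa_n$ is nonincreasing and tends to zero.

Add the inequalities of Lemma 1 with weights $\kappa_n-\kappa_{n+1}$, and then add the terms with $l=j$. This gives
$$\frac1{2\pi}\,\mathbf E\int_{-\pi}^{\pi}\operatorname{Re}\big[s^{-\sigma}e^{-\mathrm i\sigma\psi}\,\hat d^*(\hat x-\hat\zeta)\big]dt=\sum_{l\le j}\kappa_{j-l}\,\mathbf E\big[d_j^\top(x_l-\zeta_l)\big]\lesssim M\Delta^2.$$
Since $\hat x=A\hat d$, (4) and (5) show that $|\hat d^*\hat x|\ge\|\hat x\|^2/2$ and $|\arg\hat d^*\hat x|\le\theta$. Also, $\|\hat d\|\lesssim\|\hat x\|$. Therefore
$$\mathbf E\int s^{-\sigma}\cos(\theta+\sigma|\psi|)\,\|\hat x\|^2dt\;\lesssim\; M\Delta^2+\mathbf E\int s^{-\sigma}\|\hat x\|\|\hat\zeta\|\,dt. \tag{6}$$

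We use (6) twice. Let $\epsilon=\min(\alpha,1-\alpha)/2$.

First take $\sigma=\alpha-\epsilon$. The cosine is at least $\sin(\epsilon\pi/2)$, so
$$I_\sigma(x)\lesssim M\Delta^2+\sqrt{I_\sigma(x)I_\sigma(\zeta)}.$$
With Lemma 2, this yields $I_{\alpha-\epsilon}(x)\lesssim M\Delta^2$.

Next take $\sigma=\alpha$. By the Cauchy–Schwarz inequality and Lemma 2, the last term of (6) is at most $2\pi\sqrt{I_{\alpha-\epsilon}(x)I_{\alpha+\epsilon}(\zeta)}\lesssim M\Delta^2$. On the left, concavity of the sine gives
$$s^{-\alpha}\cos(\theta+\alpha|\psi|)=s^{-\alpha}\sin\big(\alpha(\tfrac\pi2-|\psi|)\big)\ge\alpha s^{-\alpha}\cos\psi\ge\alpha\delta s^{-1-\alpha}\ge\alpha\delta^{2-\alpha}s^{-2}.$$
Hence $I_2(x)\lesssim\delta^{\alpha-2}M\Delta^2$.

Finally, let $v_n=\sum_{l\le\min(n,M)}r^{n-l}x_l$ for $n\ge1$. By Parseval's identity, $I_2(x)=\mathbf E\sum_{n\ge1}\|v_n\|^2$. We have
$$\sum_{j=1}^Mx_j=v_M+\delta\sum_{n<M}v_n,\qquad \sum_{n\ge M}\|v_n\|^2=\frac{\|v_M\|^2}{1-r^2}.$$
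The Cauchy–Schwarz inequality now gives
$$\mathbf E\Big\|\sum_{j=1}^Mx_j\Big\|^2\le(1-r^2+\delta^2M)\,I_2(x)\le3\delta\,I_2(x)\lesssim M^{2-\alpha}\Delta^2.$$
Dividing by $M^2$ proves (2). Inequality (3) follows from Jensen's inequality and Proposition 1. ■

### A.3. The Plans Used in the Lower Bounds

Fix $0<\vartheta\le\theta$, and put $\beta=2\vartheta/\pi\in(0,1)$. Let $p_n$ be the Taylor coefficients of $(1-\xi)^{-\beta}$. They satisfy $p_0=1$ and $p_n=p_{n-1}(1-(1-\beta)/n)$, so they are positive and decreasing. Since $p_1=\beta$ and $1-(1-\beta)/n\ge(1-1/n)^{1-\beta}$, we have
$$p_n\ge\beta n^{\beta-1}\qquad(n\ge1). \tag{7}$$

For a measure $\mu$ on $(-\pi,\pi)$, regard the complex space $L^2(\mu)$ as a real space with inner product $\langle u,v\rangle=\operatorname{Re}\int u\bar v\,d\mu$. Let $g_j(t)=e^{\mathrm ijt}$, and let $A$ be multiplication by $e^{-\mathrm i\theta}\cos\theta$. Then $\|A-I\|=\sin\theta=\rho$ and $\|Av\|=\|v\|\cos\theta$.

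**Lemma 3.** *There is a probability density $\mu(t)\le|t|^{-\beta}/\sin\vartheta$ such that, with $\Lambda=\cos\theta/(2\sin\vartheta)$,*
$$\langle g_j,Ag_l\rangle=\begin{cases}-\Lambda\sin(\theta-\vartheta)\,p_{j-l},&j>l,\\ \cos^2\theta,&j=l,\\ \Lambda\sin(\theta+\vartheta)\,p_{l-j},&j<l.\end{cases} \tag{8}$$
*Moreover, for $1\le j,l\le M$,*
$$\langle g_j,g_l\rangle\ge\tfrac12\beta M^{\beta-1}. \tag{9}$$

*Proof.* Put $\varphi=\pi/2-\vartheta$ and
$$\mu(t)=\frac{\operatorname{Re}\big[e^{\mathrm i\varphi}(1-e^{-\mathrm it})^{-\beta}\big]}{2\pi\sin\vartheta}.$$
The argument of $(1-e^{-\mathrm it})^{-\beta}$ lies in $[-\vartheta,\vartheta]$. So the argument of the bracket lies in $[\pi/2-2\vartheta,\pi/2]$, and $\mu\ge0$. The upper bound on $\mu$ follows from $|1-e^{\mathrm it}|\ge2|t|/\pi$.

Expand $(1-re^{-\mathrm it})^{-\beta}$ and let $r\uparrow1$, using the integrable bound $(|t|/\pi)^{-\beta}$. This gives
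$$\int\mu\,dt=\frac{\cos\varphi}{\sin\vartheta}=1,\qquad \int e^{\mathrm int}\mu\,dt=\frac{e^{\mathrm i\varphi}p_n}{2\sin\vartheta}\quad(n\ge1).$$
The values for negative $n$ are the complex conjugates.

Now $\langle g_j,Ag_l\rangle=\cos\theta\,\operatorname{Re}\big[e^{\mathrm i\theta}\int e^{\mathrm i(j-l)t}\mu\,dt\big]$, which is (8). Similarly, $\langle g_j,g_j\rangle=1$ and $\langle g_j,g_l\rangle=p_{|j-l|}/2$ for $j\ne l$. Then (9) follows from (7). ■

### A.4. Proof of Theorem 2

*Part (a).* Apply Lemma 3 with $\vartheta=\theta$. Then $\beta-1=-2\gamma$, and
$$\langle g_j,Ag_l\rangle=0\qquad\text{for }j>l. \tag{10}$$
Because $\mu$ is a density, $g_1,\dots,g_M$ are linearly independent over $\mathbb C$. Their complex span $V$ has real dimension $2M$ and is invariant under $A$. Choose a real orthonormal basis $v_1,\dots,v_{2M}$ of $V$ such that, for each $m\le M$, the vectors $v_1,\dots,v_m$ have the same real span as $Ag_1,\dots,Ag_m$.

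Any linear isometry $Q:V\to\mathbb R^K$ defines an instance. The plans, in order of priority, are $Qg_1,\dots,Qg_M,0$. The carry-over of a plan $g$ is $Bg$, where $B=Q(A-I)Q^\top$, and the target is $U=0$. Plan $Qg_j$ has daily vector $QAg_j$. We have $\|B\|=\rho$ and $\Delta\le2$. By (9), the weights $-Qg_1$ select plan $0$, which attains the target.

We construct $Q$ while running the rule. When the rule announces $z_m$, choose the unit vector $Qv_m$ orthogonal to $Qv_1,\dots,Qv_{m-1}$ and to $z_1,\dots,z_m$. After day $M$, choose the remaining $M$ images orthonormal, and orthogonal to all earlier images and all the weights. This is possible because $K\ge3M$.

For any completion of these choices, $Q^\top z_m$ lies in the span of $v_1,\dots,v_{m-1}$, and it is determined by the images already chosen. The scores of all plans on day $m$ are therefore already determined. By (10), the plans $Qg_m,\dots,Qg_M,0$ all score zero. The priority order thus selects some $Qg_j$ with $j\le m$. Its daily vector depends only on $Qv_1,\dots,Qv_m$, and we report it to the rule. Hence the run agrees with the final instance.

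None of $z_1,\dots,z_M$ selects plan $0$. So $\tau_M=QAg$ for a convex combination $g$ of $g_1,\dots,g_M$. By (9),
$$\|\tau_M\|^2\ge\tfrac12\beta M^{\beta-1}\cos^2\theta=(1-\rho^2)\,\frac\theta\pi\,M^{-2\gamma}.$$

*Part (b).* Let $U$ be a unit vector. Let $z_1,\dots,z_M$ be the weights that the rule chooses when every daily vector is zero. Take a unit vector $v$ orthogonal to these weights and to $U$.

The plans, in order of priority, are $0$ and $v\tan\theta$. The carry-over of a plan $g$ is $Bg$, where
$$B=\sin\theta\,(U\cos\theta-v\sin\theta)\,v^\top,\qquad\|B\|=\rho.$$
Every $z_m$ selects plan $0$, so $\|U-\tau_M\|=1$.

The second plan has daily vector $\sin\theta\,(v\cos\theta+U\sin\theta)$. This is the orthogonal projection of $U$ onto the line through the two daily vectors. Hence $\mathrm{OPT}=\cos\theta$. ■

### A.5. Proof of Theorem 3

Write $\|X\|_{L^2}=(\mathbf E\|X\|^2)^{1/2}$. Let $c^\circ=b+Bg^\circ$, so that $g^\circ=\Pi(U-c^\circ)$. Let $\bar g_i$ be the average immediate vector in epoch $i$, and put $\varepsilon_i=\|\hat c_i-c^\circ\|_{L^2}$. Then $\varepsilon_0\le2\Delta$.

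Conditional on the earlier epochs, epoch $i\ge1$ runs the debt policy in setting (T), with no carry-over and with target $U-\hat c_{i-1}$. The point given by Proposition 1 for that problem is $\Pi(U-\hat c_{i-1})$. Apply Lemma 1 with $A=I$, $\zeta=0$ and a window covering the epoch. The cross terms in $\mathbf E\|\sum_jx_j\|^2$ have a nonpositive sum, so
$$\|\bar g_i-\Pi(U-\hat c_{i-1})\|_{L^2}\le\Delta\lambda^i.$$
Since $\Pi$ is nonexpansive,
$$\|\bar g_i-g^\circ\|_{L^2}\le\varepsilon_{i-1}+\Delta\lambda^i. \tag{11}$$

The daily vectors $c-b-Bg=f-Ag-b$ are martingale differences of norm at most $3\Delta$. Their average over epoch $i$ equals $\hat c_i-c^\circ-B(\bar g_i-g^\circ)$. Together with (11), this gives
$$\varepsilon_i\le\rho\,\varepsilon_{i-1}+4\Delta\lambda^i.$$
By induction, $\varepsilon_i\le8\Delta\lambda^i/(1-\rho)$.

Let $i$ be the last completed epoch. Then $M\lesssim\lambda^{-2i}$. The output has expected KPI vector $b+A\,\mathbf E\bar g_i$. By (11), its distance from $\tau^\circ$ is $\lesssim\Delta\lambda^i\lesssim\Delta/\sqrt M$. If $i=0$, then $M\lesssim1$ and the trivial bound $\Delta$ suffices. ■

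### A.6. Proof of Theorem 4

We first create strict margins by using a slightly smaller angle. We then replace $\mu$ by a measure with few atoms, and finally build the markets.

Apply Lemma 3 with $\vartheta=\theta-\eta$, where $\eta=\theta/(2\ln M)$. Then $\beta\in[\theta/\pi,2\theta/\pi]$ and $M^{\beta-1}=e^{-\theta/\pi}M^{-2\gamma}$.

**Step 1: Strict margins.**

For $1\le m<M$, put $y=-A(g_1+\dots+g_m)$ and $S_j=\langle g_j,y\rangle$. Thus $S_j$ is the score of plan $j$ after plans $1,\dots,m$ have been used. Let $P(n)=p_1+\dots+p_n$, with $P(0)=0$. By (7), $P(n)\ge\beta n^\beta$. By (8),
$$S_{m+1+n}=\Lambda\sin\eta\,\big[P(m+n)-P(n)\big]\qquad(n\ge0),$$
$$S_{m+1-n}=\Lambda\sin\eta\,P(m-n)-\cos^2\theta-\Lambda\sin(\theta+\vartheta)\,P(n-1)\qquad(1\le n\le m).$$

For $n\ge1$, let $k=\min(m,n)$ and $k'=\max(m,n)$. For $i\le k$, the recursion for $p_n$ gives $p_{i+k'}\le p_{2i}\le e^{-(1-\beta)/2}p_i$. Hence
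$$P(m)+P(n)-P(m+n)=\sum_{i=1}^k(p_i-p_{i+k'})\gtrsim k^\beta.$$
Also, $\cos^2\theta+\Lambda\sin(\theta+\vartheta)P(n-1)\gtrsim n^\beta$. We conclude that
$$S_{m+1}\gtrsim\eta\,m^\beta,\qquad S_{m+1}-S_j\gtrsim\eta\,\min(m,|j-m-1|)^\beta\quad(j\ne m+1). \tag{12}$$

**Step 2: Few frequencies.**

Let $q_k(t)=\min(k,\pi/|t|)$, so that $|1-e^{\mathrm ikt}|/|1-e^{\mathrm it}|\le q_k(t)$. Consider the following integrals, each with an associated scale $k\le M$:

- the quantities in (12), for $m<M$ and $j\le M$, with scales $m$ and $\min(m,|j-m-1|)$ respectively;
- the total mass $\int1\,d\mu$, with scale $1$;
- the quantity $\|g_1+\dots+g_M\|^2/M$, with scale $M$.

There are at most $M^2+2$ of them. Each has the form $\int\chi\,d\mu$ with $|\chi|\le2q_k$. For $S_{m+1}-S_j$, this holds because the integrand has modulus at most
$$\frac{|1-e^{\mathrm i(j-m-1)t}|\,|1-e^{\mathrm imt}|}{|1-e^{\mathrm it}|}.$$
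By (9) and (12), each integral is at least $c_1\eta k^\beta$, for some $c_1>0$ depending only on $\rho$.

Let $W=\sum_kk^{-\beta}q_k$, where the sum is over the powers of two $k\le M$. Then $W\ge1$, and $q_k\le2k^\beta W$ for every integer $k\le M$. The bound on $\mu$ in Lemma 3 gives $\int q_k\,d\mu\lesssim k^\beta$. Hence $Z=\int W\,d\mu\lesssim\log M$.

Draw $t_1,\dots,t_L$ independently from the density $W\mu/Z$. Let $\hat\mu$ put mass $a_\nu^2=Z/(LW(t_\nu))$ at $t_\nu$. Then $\int\chi\,d\hat\mu$ is an average of $L$ independent variables with mean $\int\chi\,d\mu$ and modulus at most $4Zk^\beta$. By Hoeffding's inequality, it differs from its mean by more than half that mean with probability at most
$$2\exp\big(-Lc_1^2\eta^2/(128Z^2)\big).$$

By a union bound, there is an $L$ with $3Z<L\lesssim\log^5M$ and a sample that preserves every listed integral within a factor in $[1/2,3/2]$. Fix this sample and redefine
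$$g_j=(a_\nu e^{\mathrm ijt_\nu})_{\nu\le L}\in\mathbb C^L=\mathbb R^{2L},$$
with $A$ acting by the same complex scalar and $B=A-I$.

Among $g_1,\dots,g_M,0$, the weights $-A(g_1+\dots+g_m)$ now select $g_{m+1}$ uniquely. Moreover, the average $\bar g$ of $g_1,\dots,g_M$ satisfies
$$\|A\bar g\|^2\ge\tfrac14\beta M^{\beta-1}\cos^2\theta\gtrsim M^{-2\gamma}. \tag{13}$$

**Step 3: The markets.**

Let $a\in\mathbb R^{2L}$ list each $a_\nu$ twice. Then $1\le\|a\|^2\le3$, and $a_k^2\le Z/L<1/3$ for every coordinate $k$. The $k$th coordinates of $g_j$, $Ag_j$ and $Bg_j$ have modulus at most $a_k$, $a_k$ and $\rho a_k$, respectively.

Take $K=4L$. In period 1 there is one *regular* passenger with KPI vector $(a+g,a-g)$ for each $g\in\{g_1,\dots,g_M,0\}$. All destinations are distinct. If the driver earns the vector $g'$ in period 1, with $g'=0$ for staying idle, then the only request within reach in period 2 has KPI vector
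$$(a,a)+B'g',\qquad B'=\frac12\begin{pmatrix}B&-B\\-B&B\end{pmatrix}.$$
This vector is strictly positive, so the request is served under any nonzero nonnegative weights. Since $\|B'\|=\rho$, Assumption 1 holds.

A regular passenger yields the daily vector $(2a+Ag,2a-Ag)$. Under weights $(z',z'')$, its immediate score is $(z'+z'')^\top a+(z'-z'')^\top g$. The equal weights of day 1 tie all regular passengers, and we give priority to $g_1$.

*Part (a).* Set $U=(2a,2a)$, which the passenger with $g=0$ attains. After $g_1,\dots,g_m$ have been used, $z'-z''$ is a positive multiple of $-A(g_1+\dots+g_m)$. By Step 2 and induction, day $m$ uses $g_m$ for every $m\le M$. The penalty is $\|A\bar g\|$, and (13) applies.

*Part (b).* For each $k\le2L$, add a passenger with KPI vector $(3a_ke_k,3a_ke_k)$, followed by a request with vector $(a,a)$ as the formula above prescribes. The utopia target is then $U=(4a,4a)$.

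The added passengers are never selected. On day 1 their score is $6a_k<2\sum_la_l$, because $\sum_la_l\ge\|a\|^2/\max_la_l>3\max_la_l$. On later days, inductively, all debts are positive and $z'+z''=4a$. An added passenger then scores $12a_k^2$, whereas the regular passenger with $g=0$ scores $4\|a\|^2>12a_k^2$. As before, $z'-z''$ is a positive multiple of $-A(g_1+\dots+g_m)$, so day $m$ uses $g_m$.

The point $(2a,2a)$ has debt $(2a,2a)$. Under these weights, the regular passengers maximize both the immediate and the daily weighted sum. So this point is both $\tau^\circ$ and the compromise point. Its distance from $\tau_M$ is $\sqrt2\,\|A\bar g\|$, and (13) applies again.

In both markets, every daily vector is at most $(4a,4a)$ coordinatewise. Hence $(\Delta^T)^2\le32\|a\|^2\le96$. ■
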